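\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{t_{\rm sw}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Err}{Err}

\title{From a Small Output Layer, Adversarial Training Collapses Early\\ but Succeeds Late on Gaussian Multi-Index Data}
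\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few final epochs of Adversarial Training (AT) have been observed to match full AT. We prove that a late start can be necessary. Our setting is Gaussian multi-index classification in dimension $d$, with balanced noisy labels and exact $\ell_2$ attacks of fixed radius $\eps$. We introduce the \emph{robust exponent} $k_\eps$ of the task, which can exceed its information exponent by any amount. For \emph{any} $m\ll d^{k_\eps}$ continuous features of polynomial growth, with high probability over the hidden subspace, the zero predictor exactly minimizes the adversarial loss over their span. The exponent is sharp for all but countably many $\eps$. Consequently, a network of any depth with $m\ll d^{k_\eps}$ linearly independent last-layer features and a sufficiently small output layer never beats the zero predictor under AT. This holds for gradient flow, and for SGD when the sum of squared step sizes is small. For two-layer networks with logistic loss, ``sufficiently small'' is a constant. In contrast, a polynomial network of constant width, with all layers trained on the squared loss, gets arbitrarily close to the robust Bayes loss if AT follows a polynomially long clean phase. The length of the AT phase does not depend on $d$. For every $K$, some task needs width $\Omega(d^K)$ to avoid the collapse, yet is solved at constant width by $O(\log d)$ time of clean gradient flow and $O(1)$ time of AT.
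\end{abstract}

\section{Introduction}

Adversarial Training (AT)~\cite{madry} is the standard way to obtain robust networks, and it is expensive. While studying Sharpness-Aware Minimization (SAM), Zhou et al.~\cite{zhou} found that SAM and AT both deliver almost all of their benefit when used only in the last few epochs. They conjectured that the method used at the end of training matters most for the final solution. Their theory treats a simplified SAM near a minimum. It covers neither AT nor the early phase.

Other experiments suggest that early AT can do harm. Small networks trained adversarially from scratch may output a constant~\cite{madry}, warming up the attack radius helps~\cite{liu}, and AT of all layers can fail to find low-dimensional structure~\cite{mje}. Liu et al.~\cite{liu} proved such a collapse for linear models when the radius is so large that a constant is optimal in the model class. That result does not explain why AT should fail when the network can represent an excellent robust predictor, or why a late start should cure the failure.

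In this work, we answer both questions for Gaussian multi-index data with balanced noisy labels and exact $\ell_2$ attacks. Our main result is that \emph{below a critical width $d^{k_\eps}$, no combination of the initial features is robustly useful, whatever the architecture}. Random features are weakly correlated with the label, and clean training amplifies this correlation. By Gaussian isoperimetry, an adversary lowers the margin of every predictor by a fixed multiple of its oscillation. This outweighs the correlation and makes the zero output layer a sharp minimum. A sufficiently small output layer is therefore driven to zero, and the hidden layers stop receiving gradient. We prove this for gradient flow, and prove that SGD stays trapped when its sum of squared step sizes is small.

We then show that a clean phase removes the obstruction. For a polynomial network of constant width trained on the squared loss, AT started after polynomial time gets arbitrarily close to the best robust loss among all predictors, in time independent of $d$. Switching back to clean training restores the clean optimum just as fast. For single-index tasks we determine the required length of the clean phase up to a logarithmic factor.

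In summary, in this model the last objective does determine the outcome, in line with the conjecture of~\cite{zhou}, provided that clean training has already found the features. Without that phase the conjecture fails, and full AT is worse than late AT. Table~\ref{tab} lists the claims.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline\hline
\bf Early AT & {\bf (P1).} \emph{Below width $d^{k_\eps}$, no feature is robustly useful;} & \bf Theorem~\ref{thm:static}\\
\bf (collapse) & {\bf (P2).} \emph{AT from a small output layer is trapped.} & \bf Theorem~\ref{thm:trap}\\ \hline
\bf Late AT & {\bf (P3).} \emph{After a clean phase, AT is optimal in constant time;} & \bf Theorem~\ref{thm:late}\\
\bf (success) & {\bf (P4).} \emph{The clean phase cannot be short.} & \bf Proposition~\ref{prop:early}\\
\hline\hline
\end{tabular}
\caption{The four claims. P1 and P2 concern general architectures. P3 and P4 concern the network~\eqref{eq:net}.}
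\label{tab}
\end{table}

\section{Background and Preliminaries}

\textbf{Notation and Setup.}
We write $\gamma_d$ for the standard Gaussian measure on $\R^d$, $\|\cdot\|_n$ for its $L^n$ norm, and $|\cdot|$ for the Euclidean or Frobenius norm. Fix $r\ge1$, a radius $\eps>0$, a noise level $\beta>0$, and a measurable link $g:\R^r\to[-1+\beta,1-\beta]$ with $\int g\,d\gamma_r=0$. The data are
\[
x\sim\gamma_d,\qquad y\in\{\pm1\},\qquad \E[y\mid x]=g(Ux),\qquad U\in\R^{r\times d},\quad UU^\top=I_r .
\]
The loss $\ell$ is convex and $C^1$, with $\ell'(0)<0$ and $|\ell'(u)|\le1+|u|$. Examples are the logistic loss and the squared loss $\frac12(1-u)^2$. Constants $c,C>0$ may depend on the task and on other fixed parameters. They never depend on $d$, $U$ or the width $m$.

A \emph{predictor} is a continuous function $f:\R^d\to\R$ of at most polynomial growth. Its robust loss and robust margin are
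\[
\cL_\eps(f)=\E\max_{|x'-x|\le\eps}\ell(yf(x')),\qquad \cM_\eps(f)=\E\min_{|x'-x|\le\eps}yf(x').
\]
Its robust error is $\Err_\eps(f)=\Prob(\min_{|x'-x|\le\eps}yf(x')\le0)$. The robust Bayes loss $\cL_\eps^\star$ is the infimum of $\cL_\eps$ over all predictors. Following~\cite{ilyas}, we call $f$ \emph{robustly useful} if $\cM_\eps(f)>0$. Only such predictors can beat the zero predictor, because convexity gives
\begin{equation}\label{eq:tangent}
\cL_\eps(f)\ge\ell(0)-|\ell'(0)|\,\cM_\eps(f).
\end{equation}
Let $f_s^+(x)$ and $f_s^-(x)$ be the maximum and minimum of $f$ over the closed ball of radius $s$ around $x$. The \emph{oscillation} $\omega_s(f)=\E[f_s^+-f_s^-]$ is a seminorm that vanishes only on constants. Adding a constant to $f$ changes neither $\omega_s(f)$ nor $\cM_\eps(f)$.

\textbf{Adversarial Training.}
We consider networks
\[
f_\theta(x)=b+a\cdot\Phi_W(x),\qquad \theta=(v,W),\qquad v=(a,b)\in\R^m\times\R .
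\]
Here $v$ is the output layer, $m$ is the width, and $W$ collects all hidden weights. An \emph{attack} is a random variable $x'$ with $|x'-x|\le\eps$. It is \emph{optimal} at $\theta$ if $\E\ell(yf_\theta(x'))=\cL_\eps(\theta)$. Let $\xi=(\xi_v,\xi_W)=\nabla_\theta\ell(yf_\theta(x'))$, computed with $x'$ held fixed.

An \emph{AT flow} is an absolutely continuous curve such that, at almost every time, $\dot\theta=-\E\xi$ for some optimal attack. Our results hold for every such flow. \emph{Stochastic AT} is the iteration $\theta_{n+1}=\theta_n-\eta_n\bar\xi_n$, where the $\eta_n\geq0$ are deterministic and $\bar\xi_n$ averages $B$ fresh independent copies of $\xi$ under an optimal attack. Clean training is the case of radius zero. Since $f_\theta$ is linear in $v$ and $u\ell'(u)\ge\ell(u)-\ell(0)$, every optimal attack satisfies
\begin{equation}\label{eq:head}
\E\ip{\xi_v}{v}\ge\cL_\eps(\theta)-\ell(0).
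\end{equation}

\textbf{Switching Method.}
As in~\cite{zhou}, we compare runs that share a network and an initialization. They differ only in when they use radius $0$ and when they use radius $\eps$. All layers are trained at all times.

\section{Adversarial Training Collapses Early in Training}\label{sec:early}

In this section, we first identify the width at which robustly useful features appear. We then show that AT is trapped below that width.

\subsection{Theoretical Guarantee for P1: Isoperimetric Analysis}

\begin{definition}[Robust exponent]
The robust exponent $k_\eps$ is the smallest degree of a nonconstant polynomial $p$ on $\R^r$ with $\cM_\eps(p\circ U)\ge0$. If there is no such polynomial, $k_\eps=\infty$.
\end{definition}

This number does not depend on $d$ or $U$, and it is nondecreasing in $\eps$. Let $k^\star$ be the information exponent~\cite{bgj}, the lowest degree in the Hermite expansion of $g$. Each label has conditional probability at least $\beta/2$, so
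\begin{equation}\label{eq:basic}
\cM_\eps(f)\le\E[g(Ux)f(x)]-\tfrac\beta2\,\omega_\eps(f).
\end{equation}
Hence $k_\eps\ge k^\star$. Corollary~\ref{cor:sep} gives tasks with $k^\star=1$ and $k_\eps$ arbitrarily large.

\begin{theorem}[\textbf{P1}. Proof in Appendix~\ref{app:static}]\label{thm:static}
Let $1\le k\le k_\eps$ be an integer. There are $s,c,C>0$, depending only on $(g,\eps,k)$, with the following property. Let $\Phi_1,\dots,\Phi_m$ be any predictors on $\R^d$, and let $U$ be uniformly random. With probability at least $1-Cm/d^k$,
\begin{equation}\label{eq:static}
\cM_\eps(f)\le-c\,\omega_s(f)\qquad\text{for all } f\in{\rm span}(1,\Phi_1,\dots,\Phi_m).
\end{equation}
Conversely, suppose $k_\eps<\infty$ and take the $O(d^{k_\eps})$ monomials of degree at most $k_\eps$. Then \eqref{eq:static} fails for every $U$. For all but countably many $\eps$, their span contains a robustly useful predictor for every $U$.
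\end{theorem}

\textbf{Support for P1.}
By \eqref{eq:tangent}, on the event \eqref{eq:static} the zero predictor minimizes the robust loss over the whole span. The constants do not depend on the depth, smoothness, moments or conditioning of the features. Label noise is needed for this generality; see Remark~\ref{rem:noise}.

\textbf{Comparison} with lower bounds for fixed features~\cite{gmmm,kms}.
Those bounds say that the best clean correlation is small below a polynomial width. A small correlation still produces a gradient, so they do not restrict networks whose features move. The margin in \eqref{eq:static} is strictly negative, and this is what lets us restrict trained networks.

\subsection{Theoretical Guarantee for P2: Beyond Fixed Features}

\begin{assumption}[Regularity]\label{ass}
The functions $1,\Phi_{W_0,1},\dots,\Phi_{W_0,m}$ are linearly independent predictors. There are $J,G>0$ and $R_0\in(0,1]$ such that, for $|v|\le1$, $|W-W_0|\le R_0$ and every attack,
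\[
|\cL_\eps(v,W)-\cL_\eps(v,W_0)|\le J|a|\,|W-W_0|,\qquad |\E\xi_W|\le J|a|,\qquad \E|\xi|^2\le G^2 .
\]
\end{assumption}

The three bounds hold, with some finite constants, for feedforward networks of any depth with Lipschitz activations and backpropagated gradients. Indeed, the features and their $W$-derivatives are then $O(1+|x|)$ near $W_0$. With $c,s$ from Theorem~\ref{thm:static}, put
\[
\kappa=c\,|\ell'(0)|\min_{|a|=1}\omega_s(a\cdot\Phi_{W_0})>0,\qquad R=\min\{R_0,\kappa/(4J)\}.
\]

\begin{theorem}[\textbf{P2}. Proof in Appendix~\ref{app:trap}]\label{thm:trap}
Suppose Assumption~\ref{ass} holds and $\Phi_{W_0}$ satisfies \eqref{eq:static}. The latter event has probability at least $1-Cm/d^k$. Start from an output layer with $|v_0|\le R/4$ and hidden weights within $R/4$ of $W_0$.
\begin{enumerate}
\item[(a)] Along every AT flow, $|v_t|$ is nonincreasing, $a_t\to0$, and at all times
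\begin{equation}\label{eq:trapped}
|W-W_0|\le R,\qquad \cL_\eps(\theta)\ge\ell(0).
\end{equation}
\item[(b)] For stochastic AT with any batch size, all iterates satisfy \eqref{eq:trapped} with probability at least $1-6R^{-2}\big(|v_0|^2+G^2\sum_n\eta_n^2\big)$.
\end{enumerate}
\end{theorem}

In general the radius $R$ depends on the network. For two-layer networks it is a constant.

\begin{corollary}[Proof in Appendix~\ref{app:trap}]\label{cor:two}
Let $\Phi_W(x)=(\sigma(w_j\cdot x))_{j\le m}$, where $\sigma$ is $1$-Lipschitz and not affine, and let $\ell$ be $1$-Lipschitz. Draw the initial $w_j$ independently and uniformly from the unit sphere. For every $U$ and all large $d$, with probability at least $1-Cm/d^k-1/d$, Theorem~\ref{thm:trap} applies with $R\ge c$ and $G^2\le C(m+d)$.
\end{corollary}

\textbf{Support for P2.}
Take a ReLU network with logistic loss and the mean-field initialization $|a_j|=O(1/m)$, $b=0$. At any width $1\ll m\ll d^{k}$, with high probability, no AT flow ever improves on the zero predictor. Stochastic AT with constant step size $\eta$ makes no improvement for $\Omega(1/(\eta^2(m+d)))$ steps. Remark~\ref{rem:sam} gives the same conclusion for a first-layer variant of SAM.

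\section{How Adversarial Training Succeeds Late in Training}\label{sec:late}

We now exhibit a network to which Theorem~\ref{thm:trap} applies and on which late AT is optimal. From here on $\ell(u)=\frac12(1-u)^2$, so $\ell(0)=\frac12$ and $\Err_\eps\le2\cL_\eps$.

\textbf{Additional setup.}
Assume that $g$ is not invariant under translations along any direction of $\R^r$. For $g\neq0$ this can be arranged by reducing $r$. Let $q_0$ be the smallest degree at which the Hermite truncation of $g$ has the same property. It is finite, because the invariant directions of the truncations form decreasing subspaces with trivial intersection. For $r=1$ we have $q_0=k^\star$.

We use a finite-degree version of the model of~\cite{bbp}, with a whitened first layer $W\in\R^{r\times d}$:
\begin{equation}\label{eq:net}
f_\theta(x)=b+\sqrt\lambda\sum_{j=1}^m a_jH_j(\widehat Wx),\qquad \widehat W=(WW^\top)^{-1/2}W,\qquad\lambda=12q^2 .
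\end{equation}
The $H_j$ are the orthonormal Hermite polynomials on $\R^r$ of degrees $1$ to $q$, so $m$ does not depend on $d$. We initialize with $v_0=0$ and draw $W_0$ uniformly among matrices with orthonormal rows. The matrix $U$ is arbitrary and $d\ge2$.

\begin{theorem}[\textbf{P3}. Proof in Appendix~\ref{app:late}]\label{thm:late}
Fix $\alpha,\delta\in(0,1)$ and $T\ge0$. For every sufficiently large fixed $q$ there are $\tau$, independent of $d$ and $T$, and $C$, independent of $d$, such that the following holds with probability at least $1-\delta$. Take any
\[
\ts\ge C\,d^{\,r(q_0-1)}\log d .
\]
Consider a flow that is clean on $[0,\ts]$, switches finitely often between the radii $0$ and $\eps$ on $[\ts,\ts+T]$, and then uses a fixed radius $\eps'\in\{0,\eps\}$. Every such flow satisfies
\[
\cL_{\eps'}(\theta_t)\le\cL^\star_{\eps'}+\alpha\qquad\text{for all }t\ge\ts+T+\tau .
\]
\end{theorem}

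\textbf{Support for P3.}
With $T=0$ and $\eps'=\eps$, a constant amount of AT suffices, however long the clean phase was. With $T>0$ and $\eps'=0$, an intermediate AT phase is forgotten in constant time. The separation between late and full AT also holds for SGD with polynomially many samples.

\begin{proposition}[Proof in Appendix~\ref{app:sgd}]\label{prop:sgd}
In Theorem~\ref{thm:late}, take $T=0$, enlarge $C$ if necessary, and suppose $\ts\le d^A$ for a fixed $A>0$. There is $A'$ such that, for all large $d$, any constant step size $\eta\le d^{-A'}$ and any batch size $B\ge d^{A'}/\eta$:
\begin{enumerate}
\item[(a)] $\lceil\ts/\eta\rceil$ clean steps followed by $\lceil\tau/\eta\rceil$ AT steps give $\cL_\eps\le\cL_\eps^\star+2\alpha$ with probability at least $1-2\delta$;
\item[(b)] if all these steps are AT steps, then $\cL_\eps\ge\frac12$ throughout, with probability at least $1-\delta$.
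\end{enumerate}
\end{proposition}

\textbf{Comparison} with robust tuning of the output layer~\cite{mje}.
Mousavi-Hosseini et al.\ showed that the hidden subspace is an optimal representation against $\ell_2$ attacks. They obtain robust predictors by clean feature learning, followed by exact minimization of the empirical robust loss over the output layer with the features frozen. They use standard two-layer networks and give explicit sample bounds. We analyze the AT dynamics itself with all layers moving. This is what allows a comparison with the same algorithm run from the start.

\section{Is Clean Training Necessary in the Early Phase?}\label{sec:nec}

Theorem~\ref{thm:trap} rules out $\ts=0$. A short clean phase fails as well.

\begin{proposition}[\textbf{P4}. Proof in Appendix~\ref{app:nec}]\label{prop:early}
Fix $q$ and $\delta$ in the setting of Section~\ref{sec:late}. For large $d$, the following holds with probability at least $1-\delta$. Suppose a clean flow switches permanently to AT at a time $\ts\le c\,d^{k^\star-1}$ if $k^\star\ge2$, or $\ts\le c\log d$ if $k^\star=1$. Then $a_t\to0$, and $\cL_\eps(\theta_t)\ge\frac12$ for all $t\ge\ts$.
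\end{proposition}

\textbf{Support for P4.}
For $r=1$ this matches Theorem~\ref{thm:late} up to a factor $\log d$, and up to a constant when $k^\star=1$. The required clean phase grows with $d$, while the required AT phase does not. Our last result shows how much the order of the phases can matter.

\begin{corollary}[Proof in Appendix~\ref{app:nec}]\label{cor:sep}
For every integer $K\ge2$ and every $\alpha\in(0,1)$, there are a single-index task and a radius $\eps$ with $k^\star=1$ and $k_\eps\ge K$. Thus Theorems~\ref{thm:static} and~\ref{thm:trap} apply at all widths $o(d^K)$. Moreover, there are constants $q,C,\tau$ such that, for large $d$ and with probability at least $1-\alpha$, the flows of network~\eqref{eq:net} behave as follows for every $\ts\ge C\log d$.
\begin{center}\normalfont
\begin{tabular}{l|l}
\hline\hline
Schedule & Outcome\\ \hline
AT throughout & $f_{\theta_t}\equiv0$ for all $t$\\
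Clean throughout & $\Err_\eps\ge1-\alpha$ for $t\ge\ts+\tau$\\
Clean until $\ts$, then AT & $\Err_\eps\le\alpha$ for $t\ge\ts+\tau$\\
Clean until $\ts$, AT for time $\tau$, then clean & $\Err_\eps\ge1-\alpha$ for $t\ge\ts+2\tau$\\
\hline\hline
\end{tabular}
\end{center}
\end{corollary}

In this task a weak linear signal reveals the hidden direction. Clean training follows it, whereas the adversary erases it. The signal is useless for robust prediction, but it is how training finds the robust predictor.

\section{Conclusion and Limitations}

On Gaussian multi-index data, AT from a small output layer is confined to what the initial features offer, and they offer nothing below width $d^{k_\eps}$. For network~\eqref{eq:net}, a clean phase lifts this restriction, after which a constant amount of AT is enough. This gives a reason beyond cost for the late switch proposed in~\cite{zhou}.

\textbf{Limitations.}
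We assume Gaussian inputs, balanced noisy labels, fresh samples and exact attacks. The constants in Theorem~\ref{thm:static} are not explicit. The collapse requires a small, trained output layer. We do not exclude escape through a large or frozen output layer, adaptive methods, or SGD with large $\sum_n\eta_n^2$. In particular, our results do not conflict with the success of full AT in the experiments of~\cite{zhou}. The positive results concern only network~\eqref{eq:net} with the squared loss, and we have not optimized their exponents for $r>1$ or for SGD. Standard SAM, which also perturbs the output layer, is not covered.

\appendix

\section{Related Work}

\textbf{Dynamics of AT.}
The closest works are~\cite{liu,mje}, discussed above. Liu et al.~\cite{liu} also pointed out the kink of the adversarial loss at the origin. Allen-Zhu and Li~\cite{azl} proved, in a sparse coding model, that AT after clean training removes non-robust components of the learned features. Recent analyses treat high-dimensional limits on Gaussian mixtures~\cite{sab} and large step sizes~\cite{fp}. To our knowledge, no earlier work gives a critical width for AT that holds across architectures.

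\textbf{Limits to robustness.}
Isoperimetry has been used to show that adversarial examples exist~\cite{fff} and that smooth interpolation needs many parameters~\cite{bs}. Lazy networks and random features are known to have limited robustness~\cite{wuma,hj}, and robust learning can be hard for all statistical query algorithms~\cite{blpr}. In our setting robust learning is easy, and only the schedule is at fault.

\textbf{Sources of the techniques.}
Viewing an attack as a transport of the two classes follows~\cite{bcm}. Moment matching in a hidden subspace is standard in statistical query lower bounds~\cite{dks}. Lemma~\ref{lem:iso} is a relative of the level-$k$ inequalities~\cite{od}, and Lemma~\ref{lem:dim} is a dimension count in the style of~\cite{gmmm,kms}. The semigroup representation in Lemma~\ref{lem:clean} comes from~\cite{bbp}, where the output layer is infinitely fast. The reduction to the hidden subspace in Lemma~\ref{lem:bayes} is due to~\cite{mje}.

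\section{Proofs in Section~\ref{sec:early}}

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}

Let $\mathsf N$ be the standard normal distribution function. We use three classical facts.
\begin{itemize}
\item Isoperimetry~\cite{borell}: the $s$-neighborhood of a Borel set of Gaussian measure $t$ has measure at least $\mathsf N(\mathsf N^{-1}(t)+s)$.
\item Hypercontractivity~\cite{od}: $\|h\|_n\le n^{q/2}\|h\|_2$ for real $n\ge2$ and polynomials $h$ of degree at most $q$.
\item Concentration: $\E e^{u|z|}\le e^{u\sqrt r+u^2/2}$ for $z\sim\gamma_r$ and $u\ge0$.
\end{itemize}
Let $\Pi_q$ be the projection onto Hermite degrees $1,\dots,q$. Define
\[
\Lambda_s(t)=t\,e^{s\sqrt{\log(1/t)}},\qquad \|h\|_{(s)}=\sup_{\gamma_d(A)>0}\frac{\E[|h|1_A]}{\Lambda_s(\gamma_d(A))}.
\]

\begin{lemma}[Oscillation controls correlation]\label{lem:iso}
In every dimension:
\begin{enumerate}
\item[(i)] $|\E[hf]|\le C_s\|h\|_{(s)}\,\omega_s(f)$ for every predictor $f$ and every $h\in L^2$ with $\E h=0$;
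\item[(ii)] $\|h\|_{(s)}\le C_{s,q}\|h\|_2$ for every polynomial $h$ of degree at most $q$;
\item[(iii)] $\|\Pi_qf\|_2\le C_{s,q}\,\omega_s(f)$ for every predictor $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I(t)=\mathsf N(\mathsf N^{-1}(t)+s)-t$. For $t=\mathsf N(-u)$ with $u\ge0$,
\[
\mathsf N(s-u)=\int_{-\infty}^{-u}e^{-sz-s^2/2}\,d\gamma_1(z)\ge t\,e^{su-s^2/2}.
\]
Thus $I(t)/(te^{su})$ is a positive continuous function of $u\in[0,\infty)$ with positive lower limit at infinity. Also $t\ge ce^{-u^2}$, so $\sqrt{\log(1/t)}\le u+C$. Hence $\Lambda_s(t)\le C_sI(t)$ for $t\le\frac12$.

Subtract a constant so that $0$ is a median of $f$. For $u>0$, the sets $A_u^+=\{f>u\}$ and $A_u^-=\{f<-u\}$ have measure at most $\frac12$. Therefore
\[
|\E[hf]|\le\sum_\pm\int_0^\infty\E[|h|1_{A_u^\pm}]\,du\le C_s\|h\|_{(s)}\sum_\pm\int_0^\infty I(\gamma_d(A_u^\pm))\,du .
\]
The $s$-neighborhood of $A_u^+$ is $\{f_s^+>u\}$. By isoperimetry, $I(\gamma_d(A_u^+))\le\Prob(f\le u<f_s^+)$, whose integral is at most $\E[f_s^+-f]$. The other integral is likewise at most $\E[f-f_s^-]$. This proves (i).

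For (ii), let $t=\gamma_d(A)$ and $n=\max\{2,\log(1/t)\}$. H\"older's inequality and hypercontractivity give
\[
\E[|h|1_A]\le t^{1-1/n}\|h\|_n\le e\,t\,n^{q/2}\|h\|_2\le C_{s,q}\Lambda_s(t)\|h\|_2.
\]
For (iii), apply (i) and (ii) to $h=\Pi_qf$.
\end{proof}

\begin{lemma}[Polynomial approximation]\label{lem:approx}
\leavevmode
\begin{enumerate}
\item[(i)] For every bounded continuous $\nu$ on $\R^r$ and all $u,\iota>0$, some polynomial $h$ satisfies $|\nu(z)-h(z)|\le\iota e^{u|z|}$ for all $z$.
\item[(ii)] Let $\nu$ be bounded, measurable and orthogonal in $L^2(\gamma_r)$ to all polynomials of degree less than $k$. For every $\zeta>0$, some polynomial $h$ with the same orthogonality satisfies $\|(\nu-h)\circ U\|_{(s)}\le\zeta$ for all $d$ and $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is classical. Suppose a finite signed measure $\mu$ annihilates $h(z)e^{-u|z|}$ for every polynomial $h$. The Fourier transform of $e^{-u|z|}\mu$ is analytic in a tube around $\R^r$, and all its derivatives vanish at $0$. So $\mu=0$. By Hahn--Banach, these functions are dense in $C_0(\R^r)$, which contains $\nu e^{-u|z|}$.

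For (ii), we make three approximations. Each error tends to zero in $\|\cdot\|_{(s)}$ as $\iota\to0$, uniformly in $d$ and $U$. Write $t=\gamma_d(A)$.

First, choose a continuous $\nu_1$ with $|\nu_1|\le\|\nu\|_\infty$ and $\|\nu-\nu_1\|_2\le\iota$. Then
\[
\frac{\E[|\nu-\nu_1|(Ux)1_A]}{\Lambda_s(t)}\le\min\Big\{2\|\nu\|_\infty e^{-s\sqrt{\log(1/t)}},\ \iota/\sqrt t\Big\}.
\]
Use the first bound for $t\le\iota$ and the second for $t>\iota$.

Second, choose a polynomial $h_1$ with $|\nu_1-h_1|\le\iota e^{s|z|/2}$. Put $L=\log(1/t)$ and $n=1+2\sqrt L/s$. H\"older's inequality and concentration give
\[
\E[e^{s|Ux|/2}1_A]\le t\exp\big(L/n+s\sqrt r/2+s^2n/8\big)\le C\Lambda_s(t),
\]
so this error is $O(\iota)$.

Third, obtain $h$ by deleting the Hermite components of $h_1$ of degree less than $k$. They coincide with those of $h_1-\nu$, so their $L^2$ norm is $O(\iota)$. Apply Lemma~\ref{lem:iso}(ii).
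\end{proof}

\begin{lemma}[Dimension count]\label{lem:dim}
Fix $\zeta>0$ and a polynomial $h$ on $\R^r$ with Hermite degrees in $[k,q]$. Let $P$ be the orthogonal projection onto a subspace of $L^2(\gamma_d)$ of dimension at most $m$. For uniformly random $U$, we have $\Prob(\|P(h\circ U)\|_2>\zeta)\le Cm/d^k$.
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $d$ is large. In $L^2(\gamma_d)$, the adjoint of $\partial_i$ is $\partial_i^*=x_i-\partial_i$, and $[\partial_i,\partial_j^*]=\delta_{ij}$. The Laplacian therefore satisfies
\[
\Delta\Delta^*=\Delta^*\Delta+4\sum_i\partial_i^*\partial_i+2d\succeq2d .
\]
So the nonzero singular values of $\Delta$ on each Hermite degree are at least $\sqrt{2d}$. Let $h_j$ be the degree-$j$ component of $h$, and let $\tilde h_j^U$ be the projection of $h_j\circ U$ onto $\ker\Delta$. Since $\Delta(h_j\circ U)=(\Delta h_j)\circ U$,
\[
\|h_j\circ U-\tilde h_j^U\|_2\le\|\Delta h_j\|_2/\sqrt{2d}.
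\]
For large $d$, these errors sum to at most $\zeta/2$.

The kernel of $\Delta$ in Hermite degree $j$ is the space of homogeneous harmonic polynomials of degree $j$. It is irreducible under $O(d)$. It contains the multilinear monomials, so its dimension is at least $\binom dj\ge cd^k$. The law of $\tilde h_j^U$ is $O(d)$-invariant, so its second moment operator on this space is a multiple of the identity. Hence $\E\|P\tilde h_j^U\|_2^2\le Cm/d^k$. Sum over $j$ and apply Markov's inequality.
\end{proof}

\begin{lemma}[A moment-matching attack]\label{lem:match}
Let $k\le k_\eps$ and $z=Ux$. There are $s,\beta_1>0$ and a randomized map $(z,y)\mapsto z'$ with $|z'-z|\le\eps-s$ such that
\[
\Prob(z'\in dw,\ y=\pm1)=\tfrac12\rho_\pm(w)\,\gamma_r(dw),\qquad\beta_1\le\rho_\pm\le1/\beta_1,
\]
and $\nu=(\rho_+-\rho_-)/2$ is orthogonal to all polynomials of degree less than $k$.
\end{lemma}

\begin{proof}
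Let $\mathcal Q$ be the space of mean-zero polynomials on $\R^r$ of degree less than $k$. By definition of $k_\eps$, we have $\cM_\eps(p\circ U)<0$ on its unit sphere. The margin is jointly continuous in $p$ and the radius. By compactness, there is $s\in(0,\eps/2)$ with $\cM_{\eps-2s}(p\circ U)<0$ for all nonzero $p\in\mathcal Q$.

Call a randomized map \emph{regular} if it moves points by at most $\eps-s$ and its densities $\rho_\pm$ are bounded above and away from zero. The identity is regular, and so are mixtures of two regular maps. Thus the functionals $p\mapsto\E[yp(z')]$ of regular maps form a nonempty convex subset of $\mathcal Q^*$. It suffices to show that this set contains $0$, since orthogonality to constants follows from $\E y=0$.

Suppose it does not. By separation, some nonzero $p\in\mathcal Q$ has $\E[yp(z')]\ge0$ for every regular map. Let $z^*$ be a measurable minimizer of $yp$ over the ball of radius $\eps-2s$ around $z$. Define $z'_n$ as follows. If $|z|\le n$, then with probability $1-1/n$ draw $z_n'$ uniformly from the ball of radius $s/n$ around $z^*$. In all other cases put $z_n'=z$.

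The mass that stays gives $\rho_\pm\ge\beta/n$. The mass that moves has a bounded, compactly supported Lebesgue density. So this map is regular. By dominated convergence, $\E[yp(z_n')]\to\cM_{\eps-2s}(p\circ U)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Take $s,\beta_1,\nu$ from Lemma~\ref{lem:match}. We attack in two stages. First move $x$ to $x+U^\top(z'-z)$. The component of $x$ orthogonal to the rows of $U$ is independent of $(z,y,z')$. So the new point and the label $\pm1$ have joint density $\frac12\rho_\pm\circ U$ with respect to $\gamma_d$. Then use the remaining radius $s$ to minimize $yf$. For every predictor $f$, this gives
\begin{equation}\label{eq:two}
\cM_\eps(f)\le\tfrac12\E\big[(\rho_+\circ U)f_s^--(\rho_-\circ U)f_s^+\big]\le\E[(\nu\circ U)f]-\tfrac{\beta_1}2\,\omega_s(f).
\end{equation}
By Lemmas~\ref{lem:approx}(ii) and~\ref{lem:iso}(i), there is a polynomial $h$, depending only on $(g,\eps,k)$ and with Hermite degrees in some range $[k,q]$, such that
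\[
|\E[((\nu-h)\circ U)f]|\le\tfrac{\beta_1}8\,\omega_s(f)\qquad\text{for all } f, d, U.
\]
Let $P$ project onto the span of $\Pi_q\Phi_1,\dots,\Pi_q\Phi_m$. For $f\in{\rm span}(1,\Phi_1,\dots,\Phi_m)$, Lemma~\ref{lem:iso}(iii) gives
\[
\E[(h\circ U)f]=\ip{P(h\circ U)}{\Pi_qf}\le C_{s,q}\|P(h\circ U)\|_2\,\omega_s(f).
\]
By Lemma~\ref{lem:dim}, $C_{s,q}\|P(h\circ U)\|_2\le\beta_1/8$ with probability at least $1-Cm/d^k$. Substituting in \eqref{eq:two} proves \eqref{eq:static} with $c=\beta_1/4$.

For the converse, the span of the monomials contains $p\circ U$ for every $U$, where $p$ is the polynomial defining $k_\eps$. This violates \eqref{eq:static}. By monotonicity, for all but countably many $\eps$ there is $\eps_1>\eps$ with $k_{\eps_1}=k_\eps$. Take a nonconstant $f=p\circ U$ of this degree with $\cM_{\eps_1}(f)\ge0$. Since $f$ is unbounded, one of $f_\eps^\pm$ is nonconstant, and it then differs from $f_{\eps_1}^\pm$ on a nonempty open set. Both labels have positive probability there, so $\cM_\eps(f)>\cM_{\eps_1}(f)\ge0$.
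\end{proof}

\begin{remark}[Label noise is needed]\label{rem:noise}
Let $r=1$ and $g={\rm sign}$. Let $\Phi_1\ge0$ be positive exactly on the open ball of radius $2\eps$ around a point $x_0$. If $|Ux_0|>3\eps$, one of $\pm\Phi_1$ is robustly useful. This event has probability close to one when $|x_0|$ is large. So the theorem fails for $\beta=0$, even with $m=1$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:trap} and Corollary~\ref{cor:two}}\label{app:trap}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
By \eqref{eq:tangent} and \eqref{eq:static}, $\cL_\eps(v,W_0)\ge\ell(0)+\kappa|a|$. On the region $\mathcal R=\{|v|\le1,\ |W-W_0|\le R\}$, Assumption~\ref{ass} then gives
\begin{equation}\label{eq:kink}
\cL_\eps(\theta)\ge\ell(0)+3JR|a|.
\end{equation}
So \eqref{eq:trapped} holds as long as the trajectory stays in $\mathcal R$. By \eqref{eq:head}, on $\mathcal R$ we have
\begin{equation}\label{eq:three}
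\E\ip{\xi_v}{v}\ge JR|a|,\qquad|\E\xi_W|\le J|a|,\qquad\E|\xi|^2\le G^2 .
\end{equation}
The rest of the proof uses only \eqref{eq:three}.

(a) Inside $\mathcal R$, we have $\frac{d}{dt}|v|^2\le-2JR|a|\le-2R|\dot W|$. So $|v|$ is nonincreasing, and the path of $W$ has length at most $|v_0|^2/(2R)\le R/32$. The flow therefore never reaches the boundary of $\mathcal R$. Moreover $\int_0^\infty|a_t|\,dt<\infty$ and $|\dot a|\le G$, so $a_t\to0$.

(b) The bounds \eqref{eq:three} also hold for batch averages. Put $D=|v_0|^2+G^2\sum_n\eta_n^2$, which we may assume finite. Let $N$ be the first index with $\theta_N\notin\mathcal R$. For $n<N$,
\[
\E\big[|v_{n+1}|^2\mid\theta_0,\dots,\theta_n\big]\le|v_n|^2-2JR\eta_n|a_n|+G^2\eta_n^2 .
\]
Hence
\[
X_n=|v_{n\wedge N}|^2+2JR\sum_{i<n\wedge N}\eta_i|a_i|+G^2\sum_{i\ge n\wedge N}\eta_i^2
\]
is a nonnegative supermartingale with $X_0=D$. With probability at least $1-2D/R^2$, we have $\sup_nX_n<R^2/2$. On this event $|v_{n\wedge N}|<1$, and the conditional means of the increments of $W$ up to time $N$ have total length less than $R/4$.

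The stopped martingale part of $W$ has second moment at most $D$. By Doob's inequality, its norm stays below $R/2$ with probability at least $1-4D/R^2$. On both events, the distance from the hidden weights to $W_0$ stays below $R/4+R/4+R/2$. So $N=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
We may assume $m\le d^k$. The law of $W_0$ is rotation invariant, so we may treat $U$ as uniform and independent of $W_0$. Theorem~\ref{thm:static} then applies conditionally on $W_0$.

Since $\sigma$ is not a polynomial, it has a nonzero Hermite coefficient $\sigma_q$ with $q\ge4k+1$. With probability at least $1-m^2e^{-\sqrt d/2}\ge1-1/d$, we have $|w_i\cdot w_j|\le d^{-1/4}$ for all $i\ne j$. On this event,
\[
\|\Pi_q(a\cdot\Phi_{W_0})\|_2^2\ge\sigma_q^2\sum_{i,j}a_ia_j(w_i\cdot w_j)^q\ge\sigma_q^2(1-md^{-q/4})|a|^2\ge\tfrac12\sigma_q^2|a|^2 .
\]
This gives linear independence and, by Lemma~\ref{lem:iso}(iii), $\kappa\ge c$.

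Changing $W$ by $Z$ changes the loss at $x'$ by at most $|a||Zx'|$. The same bound holds for $|\ip{\xi_W}{Z}|$. Since $\E\max_{x'}|Zx'|\le(1+\eps)|Z|$, we may take $J=1+\eps$ and $R_0=1$. Finally, $|\xi|^2\le1+|\Phi_W(x')|^2+|x'|^2$, which has mean at most $C(m+d)$.
\end{proof}

\begin{remark}[A variant of SAM]\label{rem:sam}
In Corollary~\ref{cor:two}, leave the input clean. For each example, evaluate the gradient at $(v,W+Z)$, where $Z$ maximizes that example's loss subject to $|Z|\le\rho$. Suppose $\rho\ge2\eps(\|W_0\|_{\rm op}+1)/\sqrt d$. As in~\cite{my}, the choice $Z=W(x'-x)x^\top/|x|^2$ reproduces any input attack, and it is feasible when $|x|\ge\sqrt d/2$. So the mean perturbed loss is at least $\cL_\eps(\theta)-\eps\|W\|_{\rm op}e^{-cd}|a|$. By \eqref{eq:kink}, the bounds \eqref{eq:three} hold for large $d$, with $G^2\le C(m+d+\rho^2d)$. The conclusions of Theorem~\ref{thm:trap} follow.
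\end{remark}

\section{Proofs in Section~\ref{sec:late}}

\subsection{Proof of Theorem~\ref{thm:late}}\label{app:late}

For a fixed attack of radius at most $\eps$, write $F(\theta)=\E\ell(yf_\theta(x'))$. Then $\cL_{\eps'}$ is the maximum of these functions over attacks of radius $\eps'$. Let $\Omega$ be the set where $|v|\le4$ and the singular values of $W$ lie in $[\frac12,\frac32]$.

\begin{lemma}[Regularity]\label{lem:reg}
There is $C_0$, independent of $d$ and of the attack, such that on $\Omega$
\[
F,\ |\nabla F|,\ \|\nabla^2F\|_{\rm op}\le C_0,\qquad|\nabla_WF|\le C_0|a|,\qquad\E|\xi|^2\le C_0d .
\]
Under any schedule, a flow that starts with $WW^\top=I$ and $|v|\le2$ keeps both properties. While the radius is $\eps'$, it satisfies $\frac d{dt}\cL_{\eps'}(\theta_t)=-|\dot\theta_t|^2$ almost everywhere.
\end{lemma}

\begin{proof}
Along a unit direction $(v',Z)$, the loss and its first two derivatives are bounded by a fixed polynomial in $|Wx'|$ and $|Zx'|$. The moments of these two quantities are bounded independently of $d$, since $|Zx'|\le|Zx|+\eps$ and similarly for $W$. Derivatives in $W$ carry a factor $|a|$. Summing over the $O(d)$ coordinate directions bounds $\E|\xi|^2$.

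Moving $W$ in the direction $(WW^\top-I)W$ does not change $\widehat W$. Hence
\begin{equation}\label{eq:stiefel}
\tfrac d{dt}|WW^\top-I|^2=4\ip{\dot W}{(WW^\top-I)W}=0 .
\end{equation}
By \eqref{eq:head} and $\cL_{\eps'}\ge\cL_0$, we have $\frac12\frac d{dt}|v|^2\le\|f_\theta\|_2-\frac12\|f_\theta\|_2^2$. This is nonpositive when $|v|\ge2$, because $\|f_\theta\|_2\ge|v|$.

Finally, $\cL_{\eps'}$ is locally Lipschitz, so it is absolutely continuous along the flow. Let $F$ correspond to the attack used at time $t$. The function $u\mapsto\cL_{\eps'}(\theta_u)-F(\theta_u)$ is nonnegative and vanishes at $u=t$. For almost every $t$ it is differentiable there, so its derivative is zero. This gives the last claim.
\end{proof}

The gradients of optimal attacks form a nonempty, compact, convex set that depends upper semicontinuously on $\theta$. So flows of this network exist~\cite{ac}, and by the lemma they exist for all time.

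\begin{lemma}\label{lem:bayes}
For $\eps'\in\{0,\eps\}$, we have $\cL^\star_{\eps'}=\inf_p\cL_{\eps'}(p\circ U)$, where $p$ ranges over polynomials on $\R^r$. In particular, $\cL_{\eps'}^\star$ does not depend on $d$.
\end{lemma}

\begin{proof}
Clipping a predictor $f$ to $[-1,1]$ does not increase its loss. Write $x=U^\top z+w$, with $w$ independent of $(z,y)$, and put $f_w(z)=f(U^\top z+w)$. Restricting the attack to the row space of $U$ gives $\cL_{\eps'}(f)\ge\E_w\cL_{\eps'}(f_w\circ U)$. So some bounded continuous $f_w$ does at least as well as $f$. Approximate it within $\iota e^{|z|}$ by Lemma~\ref{lem:approx}(i). By Minkowski's inequality, $\sqrt{2\cL_{\eps'}}$ changes by $O(\iota)$.
\end{proof}

Put $M=WU^\top$ and $W_\perp=W(I-U^\top U)$.

\begin{lemma}[Clean phase]\label{lem:clean}
Let $q\ge q_0$ and $\zeta,\delta\in(0,1)$. With probability at least $1-\delta$, the clean flow satisfies $|W_\perp|\le\zeta$ for all $t\ge Cd^{\,r(q_0-1)}\log d$.
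\end{lemma}

\begin{proof}
\emph{Step 1: the equations.}
Identify the Hermite space of degree $j$ isometrically with symmetric $j$-tensors on $\R^r$. Let $\Gamma(X)$ act as $X^{\otimes j}$ in degree $j$. Let $\bar g=\Pi_qg$, so that $|\bar g|\le1$, and let $p=\sqrt\lambda\,a$. The bias stays zero. For $WW^\top=I$,
\[
\cL_0=\tfrac12+\tfrac12|p|^2-\ip p{\Gamma(M)\bar g}.
\]
At such $W$, the derivative of $W\mapsto\widehat W$ is the orthogonal projection $Z\mapsto Z-\sym(ZW^\top)W$, where $\sym$ denotes the symmetric part. With $D=\nabla_M\ip p{\Gamma(M)\bar g}$, the flow is
\begin{equation}\label{eq:flow}
\dot p=\lambda(\Gamma(M)\bar g-p),\qquad\dot W=DU-\sym(DM^\top)W .
\end{equation}

\emph{Step 2: a change of variables.}
While $M$ is invertible, write $p=\Gamma(M)(\bar g+e)$ and $\Sigma=M^\top M\preceq I$. Initially $e=-\bar g$. For a polynomial $h$, let $\partial h$ be the matrix whose $r$ columns are its partial derivatives, so that $|\partial h|\le\sqrt q\,|h|$. The gradient of $X\mapsto\ip h{\Gamma(X)\bar g}$ at $X=\Sigma$ is
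\[
S(h)=(\partial h)^\top\Gamma(\Sigma)\,\partial\bar g .
\]
Since $\Gamma(M)^\top\Gamma(M')=\Gamma(M^\top M')$, we have $D=MS$ with $S=S(\bar g)+S(e)$. Thus \eqref{eq:flow} gives
\[
\dot M=MY,\qquad Y=S(I-\Sigma)+\tfrac12(S-S^\top)\Sigma,\qquad\dot e=-\lambda e-\Gamma'(Y)(\bar g+e).
\]
Here $\Gamma'(Y)$ is the derivative of $\Gamma$ at $I$ in the direction $Y$. Its operator norm is at most $q|Y|$.

\emph{Step 3: a Lyapunov function.}
Put $\varphi=|\Gamma(\Sigma)^{1/2}\,\partial\bar g\,(I-\Sigma)^{1/2}|\le\sqrt q$. The matrix $S(\bar g)$ is symmetric, $|S(e)|\le q|e|$, and $\Tr((S-S^\top)\Sigma)=0$. By Cauchy--Schwarz,
\[
\Tr Y\ge\varphi^2-\sqrt q\,\varphi|e|,\qquad|Y|\le\sqrt q\,\varphi+2q|e| .
\]
Since $\lambda=12q^2$, for $|e|\le2$ we get
\begin{equation}\label{eq:e}
\tfrac12\tfrac d{dt}|e|^2\le-6q^2|e|^2+3q^{3/2}\varphi|e| .
\end{equation}
The right side is at most $-3q^2$ when $|e|=1$, so $|e|\le1$ throughout. Define
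\[
\psi=-\log|\det M|\ge0,\qquad\Psi=\psi+|e|^2/(6q).
\]
Since $\dot\psi=-\Tr Y$,
\begin{equation}\label{eq:Psi}
\dot\Psi\le-\varphi^2+2\sqrt q\,\varphi|e|-2q|e|^2\le-\tfrac13\big(\varphi^2+q|e|^2\big).
\end{equation}
Hence $|\det M_t|\ge e^{-1/6}|\det M_0|$, and $M$ stays invertible.

\emph{Step 4: the rate.}
The matrix $\sqrt d\,M_0$ is almost surely invertible and converges in law to a standard Gaussian matrix. So $|\det M_0|\ge cd^{-r/2}$ with probability at least $1-\delta$. On this event, the least singular value of $M_t$ is at least $cd^{-r/2}$ at all times.

By the definition of $q_0$, the matrix $\partial\Pi_{q_0}g$ has rank $r$. Therefore $S(\bar g)\succeq cd^{-r(q_0-1)}I$. Also $\Tr(I-\Sigma)\ge1-\det\Sigma\ge\frac12\min\{\psi,1\}$. Since $\varphi^2=\Tr(S(\bar g)(I-\Sigma))$, \eqref{eq:Psi} yields
\begin{equation}\label{eq:rate}
\dot\Psi\le-c\,d^{-r(q_0-1)}\min\{\Psi,1\},\qquad\Psi_0\le C\log d .
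\end{equation}
The lemma follows because $|W_\perp|^2=\Tr(I-\Sigma)\le2\Psi$.
\end{proof}

\begin{lemma}[Late phase]\label{lem:last}
Fix $\alpha\in(0,1)$ and a sufficiently large $q$. There is $\tau$, and for each $T$ there is $\zeta>0$, both independent of $d$, with the following property. Suppose a flow starts with $|v|\le2$, $WW^\top=I$ and $|W_\perp|\le\zeta$, switches finitely often on $[0,T]$, and then uses radius $\eps'$. Then $\cL_{\eps'}(\theta_t)\le\cL_{\eps'}^\star+\alpha$ for all $t\ge T+\tau$.
\end{lemma}

\begin{proof}
We first show that $W_\perp$ grows at most exponentially. The reflection $2U^\top U-I$ preserves the data law and Euclidean distances. So $\theta$ and $\theta'=(v,W-2W_\perp)$ have the same loss at either radius. If $F$ corresponds to the current optimal attack, then $F(\theta')\le F(\theta)$. While $|W_\perp|\le\frac14$, Lemma~\ref{lem:reg} also gives
\[
F(\theta')\ge F(\theta)-2\ip{\nabla_WF}{W_\perp}-2C_0|W_\perp|^2 .
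\]
Together these imply $\frac12\frac d{dt}|W_\perp|^2\le C_0|W_\perp|^2$. Put $\tau=100C_0/\alpha^2$. Choose $\zeta$ so small that $|W_\perp|\le\min\{\frac14,\alpha/(8C_0)\}$ on $[0,T+\tau]$.

By Lemma~\ref{lem:bayes}, for large $q$ some polynomial $p^*$ of degree at most $q$ satisfies $\cL_{\eps'}(p^*\circ U)\le\cL_{\eps'}^\star+\alpha/4\le\frac34$. In particular $\|p^*\|_2\le3$. Fix $t\in[T,T+\tau]$. Let $Q$ be the orthogonal polar factor of $M$, and let $s_i$ be the singular values of $M$. Then
\[
|W-QU|^2=2\sum_i(1-s_i)\le2|W_\perp|^2 .
\]
Let $v^*$ be the output layer with $f_{(v^*,QU)}=p^*\circ U$. It has $|v^*|\le3$, and by Lemma~\ref{lem:reg}, $\cL_{\eps'}(v^*,W)\le\cL_{\eps'}^\star+\alpha/2$. Since $F$ is convex in $v$,
\[
\cL_{\eps'}^\star+\alpha/2\ge F(v^*,W)\ge\cL_{\eps'}(\theta_t)-5|\nabla F(\theta_t)| .
\]
So whenever the loss exceeds $\cL_{\eps'}^\star+\alpha$, it decreases at rate at least $\alpha^2/100$. It is at most $C_0$ at time $T$, so it reaches $\cL_{\eps'}^\star+\alpha$ by time $T+\tau$. It is nonincreasing afterwards.
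\end{proof}

Theorem~\ref{thm:late} follows by applying Lemma~\ref{lem:clean} with the value of $\zeta$ from Lemma~\ref{lem:last}. The other hypotheses of Lemma~\ref{lem:last} hold at time $\ts$ by Lemma~\ref{lem:reg}. \qed

\begin{remark}[The trap for this network]\label{rem:trapnet}
For $WW^\top=I$ we have $\|\Pi_qf_\theta\|_2=\sqrt\lambda|a|$, so Lemma~\ref{lem:iso}(iii) gives $\kappa\ge c$. By Lemma~\ref{lem:reg}, Assumption~\ref{ass} holds with $R_0=\frac12$, $J=C_0$ and $G^2=C_0d$. By rotation invariance of $W_0$ and Theorem~\ref{thm:static} with $k=1$, Theorem~\ref{thm:trap} applies with $R\ge c$, with probability $1-O(1/d)$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}

Part (b) follows from Remark~\ref{rem:trapnet}, because $G^2\sum_n\eta_n^2=O(d^{1+A-A'})$.

For (a), interpolate the iterates linearly, with time $\eta$ per step. Stop the process if it leaves $\{|v|\le3,\ |WW^\top-I|\le\frac14\}$. The estimates below show that this does not happen on the good event. Put $\iota=d^{-A'/4}$. By Chebyshev's inequality and a union bound, every batch gradient is within $\iota$ of its conditional mean, except with probability $O(d^{1+A-A'/2})$. On this event, Lemma~\ref{lem:reg} and $\eta\le\iota$ give
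\begin{equation}\label{eq:pert}
\dot\theta_t=-\nabla F_t(\theta_t)+O(\iota),\qquad F_t(\theta_t)\ge\cL_{\eps'}(\theta_t)-O(\iota).
\end{equation}
Here $\eps'$ is the current radius, and $F_t$ uses the attack computed at the latest iterate.

\emph{Clean phase.}
The gradient term cancels in \eqref{eq:stiefel}, so $|WW^\top-I|=O(\iota d^A)$. Hence $(p,\widehat W)$ solves \eqref{eq:flow} up to an error $O(\iota d^A)$, and $b=O(\iota d^A)$. Define $M$, $e$ and $\Psi$ from $(p,\widehat W)$, and work on the event of Lemma~\ref{lem:clean}.

While $\Psi\le\Psi_0+2$, we have $\|M^{-1}\|_{\rm op}\le Cd^{r/2}$. So \eqref{eq:e} and the differential inequality in \eqref{eq:rate} hold with an additive error $O(\iota d^{A+rq/2})$. For large $A'$, this error does not affect the bound $|e|\le1$, and it at most halves the rate in \eqref{eq:rate} whenever $\Psi\ge\zeta^2/2$. Thus $\Psi\le\max\{\Psi_0,1\}$ throughout. After doubling $C$, the point $(v,\widehat W)$ at the switch satisfies the hypotheses of Lemma~\ref{lem:last}.

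\emph{AT phase.}
Let $\tilde\theta$ be an exact AT flow from that point, with optimal attacks corresponding to $\tilde F_t$. While $|\theta-\tilde\theta|\le\frac1{20}$, add the second-order lower bounds for $F_t$ around $\theta$ and for $\tilde F_t$ around $\tilde\theta$. This gives
\[
\ip{\nabla F_t(\theta)-\nabla\tilde F_t(\tilde\theta)}{\theta-\tilde\theta}\ge[F_t(\theta)-\tilde F_t(\theta)]+[\tilde F_t(\tilde\theta)-F_t(\tilde\theta)]-C_0|\theta-\tilde\theta|^2 .
\]
The first bracket is at least $-O(\iota)$ by \eqref{eq:pert}, and the second is nonnegative. Hence $\frac12\frac d{dt}|\theta-\tilde\theta|^2\le C_0|\theta-\tilde\theta|^2+O(\iota)$. The initial distance is $O(\iota d^A)$, and the phase lasts at most $\tau+1$. By Gr\"onwall's inequality, the distance is $o(1)$ throughout. Lemma~\ref{lem:last} and the Lipschitz bound in Lemma~\ref{lem:reg} complete the proof. \qed

\section{Proofs in Section~\ref{sec:nec}}\label{app:nec}

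\begin{proof}[Proof of Proposition~\ref{prop:early}]
Let $\mu_t=|M_0|+\int_0^t|\dot W|$, so that $|M_t|\le\mu_t$. Since $\E|M_0|^2=r^2/d$, we have $\mu_0\le Cd^{-1/2}$ with probability at least $1-\delta/2$. The link has no components of degree below $k^\star$. So while $\mu_t\le1$, \eqref{eq:flow} gives
\[
|p_t|\le\mu_t^{k^\star},\qquad\dot\mu_t\le|D|\le q|p_t|\mu_t^{k^\star-1}\le q\mu_t^{2k^\star-1}.
\]
For small $c$, integrating shows $\mu_{\ts}\le Cd^{-1/4}$ in both cases. For large $d$, both $|v_{\ts}|$ and $|W_{\ts}-W_0|$ are therefore at most $R/4$. Apply Remark~\ref{rem:trapnet} and Theorem~\ref{thm:trap}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
\emph{The task.}
Let $\beta=\alpha/100$ and $\eps=\beta/K$. Let $\chi=-1$ on $\bigcup_{j\in\mathbb Z}[j\eps,(j+\beta)\eps]$ and $\chi=1$ elsewhere. Since the Gaussian density is unimodal, $\gamma_1(\chi=-1)\le\beta(1+\eps)\le2\beta$.

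The Hobby--Rice theorem~\cite{hr} states that any $K$ integrable functions on an interval are all orthogonal to some $\pm1$-valued function with at most $K$ sign changes. After the change of variable $u=\mathsf N(z)$, it gives such a function $\varsigma$ on $\R$ with $\int\varsigma\chi z^j\,d\gamma_1=0$ for $0\le j<K$. Set
\[
g=(1-2\beta)\chi\varsigma+\beta'\,{\rm sign},\qquad0<\beta'\le\beta .
\]
Then $g$ has mean zero, its sign is $\chi\varsigma$, and $1-3\beta\le|g|\le1-\beta$.

\emph{The exponents.}
We have $\E[zg(z)]=\beta'\E|z|>0$, so $k^\star=q_0=1$. Let $p\ne0$ be a mean-zero polynomial of degree less than $K$. By \eqref{eq:basic} and Lemma~\ref{lem:iso}(iii),
\[
\cM_\eps(p\circ U)\le\big(\beta'-\beta/(2C_{\eps,K})\big)\|p\|_2 .
\]
This is negative for small $\beta'$, so $k_\eps\ge K$.

\emph{The robust optimum is accurate.}
Take a continuous function $\R\to[-1,1]$ that equals $\varsigma$ at distance at least $\eps$ from the sign changes of $\varsigma$. Its worst-case loss on any example is at most $2$. That loss is zero unless $z$ is within $2\eps$ of a sign change, or $y\ne\varsigma(z)$. These events have probability at most $2\beta$ and $4\beta$. Hence $\cL_\eps^\star\le12\beta$.

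\emph{The clean optimum is not robust.}
For every predictor, $\cL_0(f)-\cL_0^\star=\frac12\|f-g\circ U\|_2^2$. Choose $n$ with $\Prob(|z|>n)\le\beta$. With probability at least $1-2\beta$, we have $|z|\le n$ and $\varsigma$ is constant on $[z-\eps,z+\eps]$. In that case, $g$ takes each sign on a subset of this interval of length at least $\beta\eps$, and $|g|\ge\frac12$. If $x$ is robustly classified, then $f$ has constant sign on the attack ball, so
\[
\int_{-\eps}^{\eps}(f-g\circ U)^2(x+uU^\top)\,du\ge\beta\eps/4 .
\]
The expectation of this integral on $\{|z|\le n\}$ is at most $C\|f-g\circ U\|_2^2$, because the shifts change the density by a bounded factor there. By Markov's inequality,
\[
\Err_\eps(f)\ge1-2\beta-C_1\big(\cL_0(f)-\cL_0^\star\big),
\]
where $C_1$ depends only on $\alpha$ and $K$.

\emph{The four schedules.}
The first row follows from Remark~\ref{rem:trapnet}, since $v_0=0$ and $|v_t|$ is nonincreasing. For the other rows, apply Theorem~\ref{thm:late} with accuracy $\min\{\alpha/4,\alpha/(2C_1)\}$ and failure probability $\alpha/4$, once with $T=0$ and once with $T=\tau$. The third row follows from $\Err_\eps\le2\cL_\eps\le24\beta+\alpha/2\le\alpha$. The second and fourth rows follow from the last display.
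\end{proof}

\end{document}
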